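# Optimal Sample Size, up to Logarithms, for Variable Selection in Fixed-Design Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations the best deterministic design needs in order to select the true model in high-dimensional logistic regression. Assume that at most $k$ out of $P\ge k^2$ coefficients are nonzero, that each of them is at least $b$ in absolute value, and that their Euclidean norm is at most $R$, where $R\ge b\sqrt k$. Assume also that the intercept is bounded by 1 and the design entries by $M$. With $\kappa=\sqrt k+1/(Mb)$, the minimal sample size is shown to be $\kappa^2\min\{k,\,1+R/(b\kappa)\}$, up to constants and a factor $\log^4(P\kappa)$. The lower bound holds for every design and every selector and loses no logarithm. The upper bound is attained on specially constructed designs, either by a two-stage procedure or by the Generalized Information Criterion applied to linearized responses.

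## 1 Introduction

Let $X$ be a deterministic $n\times P$ matrix with rows $x_i'$ and let $Y_1,\dots,Y_n$ be independent binary responses with

$$\mathcal P(Y_i=1)=p(\alpha+x_i'\beta),\qquad p(t)=1/(1+e^{-t}).$$

The intercept $\alpha\in[-1,1]$ is unknown. The aim is to find the true model $s(\beta)=\{j:\beta_j\ne0\}$ when $\beta$ belongs to

$$\mathcal B(k,b,R)=\{\beta:\ |s(\beta)|\le k,\ \ |\beta_j|\ge b\text{ for }j\in s(\beta),\ \ \|\beta\|\le R\}.$$

The *risk* of a selector $\hat s$ is the supremum of $\mathcal P(\hat s\ne s(\beta))$ over these $\alpha$ and $\beta$. We denote by $n^*$ the least $n$ for which some matrix with $|x_{ij}|\le M$ admits a selector of risk at most $1/4$. Throughout, $k\ge2$, $P\ge k^2$ and $R\ge b\sqrt k$. Infinite $R$ and $M$ are allowed.

Sufficient conditions for consistency on a given design have been studied extensively. Extending [2] and [3], Szymanowski and Mielniczuk [1] analysed the Generalized Information Criterion (GIC) under a sparse eigenvalue condition. They require $n$ of order at least $k^2\exp(2\sqrt kMR)\log P$. Conditions at least quadratic in $k$ also appear for the logistic Lasso [4] and for Bayesian selection [5]. In the Gaussian linear model, by contrast, one design with of order $(k+(Mb)^{-2})\log P$ rows serves all sparse vectors, however large their norm. It is natural to ask how much of the extra factor $k$, and of the exponential, is really caused by the binary response.

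Sharp results for logistic regression are available for Gaussian random designs, see [6] for estimation and [7] for recovery of binary vectors. There the parameter is fixed before the design is drawn. The work closest to our question concerns noiseless responses $\operatorname{sign}(x_i'\beta)$. Acharya et al. [8] proved that a design which serves all $k$-sparse vectors then needs of order $k^2$ rows, up to logarithms. Their proof uses coefficients with unbounded ratios, and they left open the dependence on these ratios, with or without noise. Bansal et al. [9] obtained a lower bound for bounded ratios and Gaussian matrices. Noiseless lower bounds do not transfer to logistic regression, because noisy responses carry information on the magnitude of $x_i'\beta$.

Here we determine $n^*$ up to logarithms. Put

$$\kappa=\sqrt k+\frac1{Mb},\qquad \eta=1+\frac R{b\kappa},\qquad N=\kappa^2\min\{k,\eta\}.$$

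We prove that, for absolute constants $c,C>0$,

$$cN\le n^*\le CN\log^4(P\kappa).\tag{1}$$

Thus the sample size $\kappa^2$ of the linear model has to be multiplied by a factor which grows linearly in $R$ and saturates at $k$. Equivalently,

$$N\asymp\begin{cases}\min\{k^2,\ \sqrt k\,R/b\}&\text{if }Mb\ge k^{-1/2},\\ (Mb)^{-2}\min\{k,\ 1+MR\}&\text{if }Mb<k^{-1/2}.\end{cases}\tag{2}$$

The lower bound rests on a geometric statement valid for all matrices (Theorem 1). Its proof combines a scaling of the type introduced by Forster [10] and Barthe [11], an exchange argument modelled on the private elements of cover-free families (cf. [8]), and a randomized form of Bang's plank lemma [12]. Related bounds on inverse squared distances to hyperplanes, without constraints on the support or the smallest coefficient, are given by the strong polarization inequalities [13], [14]. The upper bounds borrow a decoding step of Viderman [15], the Spearman–Kärber estimator of bioassay (cf. [16]) and expander pruning (cf. [17]).

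Section 2 collects notation and known facts. Section 3 contains the results and their proofs. The assumptions are discussed in Section 4.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants which may change from line to line. We write $e_j$ for the coordinate vectors and $\mathbb R^s$ for the space of vectors supported in $s$.

Let $\sigma^2(t)=p'(t)=1/(2+2\cosh t)$. Then $\sigma^2(t)\le\min\{1/4,t^{-2}\}$, $\sigma^2(t+u)\le e^{|u|}\sigma^2(t)$ and $\int\sigma^2=1$. For $\alpha=0$ the Kullback–Leibler divergence between the laws of $Y$ under $\beta$ and $\tilde\beta$ is

$$KL=\frac12\sum_i\sigma^2(t_i)\,(x_i'\tilde\beta-x_i'\beta)^2\tag{3}$$

for some $t_i$ between $x_i'\beta$ and $x_i'\tilde\beta$. If the two supports differ, Pinsker's inequality shows that every selector errs under one of the two laws with probability at least $1/2-\sqrt{KL/8}$.

For $\omega\in[0,1]^P$ with support $s$ and $d\in(0,\infty)^n$ define on $\mathbb R^s$ the quadratic form

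$$Q(z)=\sum_{l\in s}\frac{z_l^2}{\omega_l}+\sum_{i=1}^n\frac{(x_i'z)^2}{d_i}.$$

Let $\Sigma=\Sigma(\omega,d)$ be the inverse of its matrix, augmented by zeros to size $P\times P$. We have $u'\Sigma u=\max_{z\in\mathbb R^s}\{2u'z-Q(z)\}$, so $\Sigma$ is nondecreasing, in the positive semidefinite order, in every coordinate of $\omega$ and $d$. Replacing $\omega_j$ by zero, for $j\in s$, turns $\Sigma$ into $\Sigma-\Sigma e_je_j'\Sigma/\Sigma_{jj}$. Moreover,

$$\sum_{l\in s}(\Sigma u)_l^2/\omega_l\le Q(\Sigma u)=u'\Sigma u.\tag{4}$$

A *paired observation* at $x$ is the difference of the responses at the rows $x$ and $-x$. With $t=x'\beta$, it has mean

$$\phi(t)=p(\alpha+t)-p(\alpha-t)=\frac{\sinh t}{\cosh t+\cosh\alpha}$$

and variance $\phi'(t)$. The function $\phi$ is odd and increasing, and $\phi(t)\ge t/4$ on $[0,1]$.

We use the following known facts.

**(F1)** [18] If $\xi$ is uniform on a cube with side $\ell$, then the density of $u'\xi$ is at most $\sqrt2/(\ell\|u\|)$.

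**(F2)** [19] Let $\varepsilon$ be $\tau^2$-subgaussian, that is, $Ee^{u'\varepsilon}\le e^{\tau^2\|u\|^2/2}$ for all $u$. If $\Pi$ is an orthogonal projection of rank at most $r$, then $\mathcal P(\|\Pi\varepsilon\|^2>\tau^2(r+2\sqrt{rt}+2t))\le e^{-t}$.

**(F3)** [20, Chapter 13] There are $m_0\le Ck\log P$ and sets $\Gamma_1,\dots,\Gamma_P\subseteq\{1,\dots,m_0\}$ of a common size $w\ge1$ such that $\Gamma(V)=\bigcup_{j\in V}\Gamma_j$ has at least $\frac45w|V|$ elements whenever $|V|\le2k$.

**(F4)** [21, Section 8] For every perfect square $m$ there is a symmetric stochastic $m\times m$ matrix $W$ with at most $C$ nonzero entries in a row and $\|W-\mathbf 1\mathbf 1'/m\|\le1/10$. A fixed power of the normalized adjacency matrix of the Margulis graph has these properties.

## 3 Main results

We begin with the lower bound. In Lemmas 1 and 2 we assume that $q$ is a positive integer with $q\le n\le q^2/16$, that $P\ge3n$, and that all square submatrices of $X$ are nonsingular. We put $h=q/(32n)$.

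**Lemma 1** *For every $s$ with $|s|=q$ there are $\omega\in[0,1]^P$ with support $s$ and $d\in(0,\infty)^n$ such that $x_i'\Sigma x_i=2hd_i$ for all $i$ and $\Sigma_{ll}\ge\omega_l/2$ for all $l\in s$, with equality if $\omega_l<1$.*

*Proof.* Write $\omega_l=e^{-y_l}$ and $d_i=e^{-u_i}$. On the set $\{y\ge0\}$ consider

$$F(y,u)=\log\det Q-\frac12\sum_l y_l-2h\sum_iu_i .$$

Let $\xi=(y,u)\in\mathbb R^{q+n}$. By the Cauchy–Binet formula and the assumption on submatrices, $\log\det Q$ is at least the sum of the $q$ largest coordinates of $\xi$, minus a constant $C_X$. That sum is at least $\pi'\xi$ for every $\pi\in[0,1]^{q+n}$ whose coordinates add up to $q$.

Take $\pi$ equal to $15/16$ on the $y$-coordinates and to $2h$ on the $u$-coordinates. Then move mass $2h$ from the position of the smallest coordinate of $\xi$ to that of the largest. This gives

$$F\ge\frac7{16}\sum_ly_l+2h(\max\xi-\min\xi)-C_X .$$

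Hence $F$ attains its minimum on $\{y\ge0\}$. We have $\partial F/\partial u_i=x_i'\Sigma x_i/d_i-2h$ and $\partial F/\partial y_l=\Sigma_{ll}/\omega_l-1/2$, so the optimality conditions give the assertion. □

**Lemma 2** *There are a set $U$ with $|U|<2q$, an index $j\notin U$, a pair $(\omega,d)$ with $s(\omega)=U$, and a vector $v\in\mathbb R^{U\cup\{j\}}$ with $v_j=1$, such that*

$$\|v-e_j\|\le1,\qquad\sum_i(x_i'v)^2/d_i\le1,$$

$$x_i'\Sigma x_i\ge hd_i\ \text{ for all }i,\qquad\Sigma_{ll}\ge\omega_l/4\ \text{ for all }l\in U.$$

*Proof.* Fix a pair from Lemma 1 for each $s$ of size $q$. Taking the trace of the product of $\Sigma$ and the matrix of $Q$ gives

$$\sum_{l\in s}(1-\Sigma_{ll}/\omega_l)=2hn=q/16,\tag{5}$$

and all the summands are nonnegative.

Call row $i$ *private* for $j\in s$ if $(\Sigma x_i)_j^2/\Sigma_{jj}>x_i'\Sigma x_i/2$. By (4) and Lemma 1, a row is private for fewer than four indices. Call $j$ *good* for $s$ if $\Sigma_{jj}\ge3\omega_j/4$ and $j$ has at most $q$ private rows. By Lemma 1, a good index has $\omega_j=1$. At most $q/4$ indices violate the first requirement, by (5), and at most $4n/q\le q/4$ violate the second. So at least half of the elements of $s$ are good.

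Averaging over the pairs $(s,j)$, we find a set $s_*$ of size $q-1$ such that at least $(P-q+1)/2>n$ indices $j\notin s_*$ are good for $s_*\cup\{j\}$. For $l\notin s_*$ let $\omega^l,d^l,\Sigma^l$ correspond to $s_*\cup\{l\}$. For each row $i$ choose $l(i)\notin s_*$ which maximizes $d_i^l$. Choose a good $j$ different from $l(1),\dots,l(n)$ and put

$$T=\{l(i):\ i\text{ is private for }j\text{ in }s_*\cup\{j\}\},\qquad U=s_*\cup T.$$

Let $d$ and $\omega$ be the coordinatewise maxima of $d^l$ and $\omega^l$ over $l\in T\cup\{j\}$, except that $\omega_j=0$.

Put $v=\Sigma^je_j/\Sigma^j_{jj}$. The equality in (4) gives

$$\sum_{r\in s_*}\frac{v_r^2}{\omega^j_r}+\sum_i\frac{(x_i'v)^2}{d_i^j}=\frac1{\Sigma^j_{jj}}-1\le\frac13,\tag{6}$$

which proves the assertions about $v$. By monotonicity,

$$\Sigma\succeq\Sigma^l\ \text{ for }l\in T,\qquad\Sigma\succeq\Sigma^-:=\Sigma^j-\Sigma^j_{jj}vv'.$$

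If $d_i=d_i^l$ for some $l\in T$, then $x_i'\Sigma x_i\ge2hd_i$. By the choice of $l(i)$ this covers all rows private for $j$. In the remaining case $d_i=d_i^j$ and row $i$ is not private, so $x_i'\Sigma^-x_i\ge hd_i$.

Similarly, let $r\in U$. If $\omega_r=\omega_r^l$ for some $l\in T$, then $\Sigma_{rr}\ge\omega_r/2$. Otherwise $r\in s_*$ and $\omega_r=\omega_r^j$. Then (6) gives $\Sigma^j_{jj}v_r^2\le(1-\Sigma^j_{jj})\omega_r\le\omega_r/4$, and so $\Sigma^-_{rr}\ge\omega_r/4$. □

Part (i) of the next lemma is a variational form of Bang's argument. Part (ii) shows that a random centre keeps the maximizer much further away from most hyperplanes than (i) guarantees.

**Lemma 3** *Let $\Sigma$ be positive definite and $Q(z)=z'\Sigma^{-1}z$. Let $G$ be convex and Lipschitz, and let $\mu$ be a centred normal vector with covariance $\tau^2\Sigma$, $\tau>0$. Then the maximizer $z$ of $\Phi(\cdot)=G(\cdot)-Q(\cdot-\mu)/2$ is almost surely unique. For $a\ne0$, $t\in\mathbb R$ and $V=a'\Sigma a$ the following hold.*

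*(i) If $w>0$ and $y\mapsto G(y)-w|t+a'y|$ is convex, then $|t+a'z|\ge wV/2$.*

*(ii) $\mathcal P(|t+a'z|\le\epsilon)\le\epsilon/(\tau\sqrt V)$ for all $\epsilon>0$.*

*Proof.* For $u=w\Sigma a$ we have

$$0\ge\Phi(z+u)+\Phi(z-u)-2\Phi(z)\ge2w(wV-|t+a'z|)-w^2V,$$

which is (i).

The function $\Psi(\mu)=\max_y\{G(\mu+y)-Q(y)/2\}$ is convex. If $z$ is a maximizer for $\mu$, then the smooth function $G(z)-Q(z-\cdot)/2$ lies below $\Psi$ and touches it at $\mu$. Hence $\Sigma^{-1}(z-\mu)$ is a subgradient of $\Psi$ at $\mu$. In particular $z=\mu+\Sigma\nabla\Psi(\mu)$ almost everywhere.

Let $\tilde z$ be a maximizer for $\tilde\mu=\mu+\lambda\Sigma a$, $\lambda>0$. Monotonicity of subgradients gives $a'(\tilde z-z)\ge a'(\tilde\mu-\mu)$. Condition on $\mu-\Sigma a\,a'\mu/V$, which is independent of $a'\mu$. The values of $a'\mu$ for which $|t+a'z|\le\epsilon$ then lie in an interval of length $2\epsilon$. Since $a'\mu$ is normal with variance $\tau^2V$, (ii) follows. □

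**Theorem 1** *Let $q$ be a positive integer, $q\le n\le q^2/16$, $P\ge3n$ and $\sqrt q\le\rho<\infty$. For every real $n\times P$ matrix $X$ there are $\beta,\tilde\beta\in\mathcal B(2q,1,108\rho)$ with different supports and $\delta\in\mathbb R^n$ such that $x_i'\tilde\beta=(1+\delta_i)\,x_i'\beta$ for all $i$ and*

$$\|\delta\|\le\frac{32n}{\rho\sqrt q},\qquad\max_i|\delta_i|\le\frac{32n}{\rho q}.$$

*Proof.* The admissible triples $(\beta,\tilde\beta,\delta)$ form a compact set, so the assertion is preserved under limits of matrices. We may therefore assume that all square submatrices of $X$ are nonsingular and use the objects from Lemma 2. Put

$$u_i=x_i'v/\sqrt{d_i},\qquad\theta_i=\rho(|u_i|+n^{-1/2}),$$

so that $\|u\|\le1$ and $\|\theta\|\le2\rho$. For $z\in\mathbb R^U$ let $\beta=z+64\cdot\mathbf 1_U$ and

$$G(z)=\sum_i\frac{2\theta_i}{\sqrt{d_i}}|x_i'\beta|+\sum_{l\in U}\frac{16}{\omega_l}(|\beta_l|-\beta_l).$$

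Let $z$ be the maximizer from Lemma 3 on $\mathbb R^U$ with $\tau=\rho/\sqrt{2q}$. Part (i) gives

$$|x_i'\beta|\ge\epsilon_i:=h\theta_i\sqrt{d_i},\qquad|\beta_l|\ge2\quad(l\in U).$$

Put $\tilde\beta=\beta+v$ and $\delta_i=x_i'v/x_i'\beta$. The supports of $\beta$ and $\tilde\beta$ are $U$ and $U\cup\{j\}$, and all nonzero coordinates are at least 1 in absolute value. Also $|\delta_i|\le1/(h\rho)$, which is the second bound.

By part (ii),

$$E(x_i'\beta)^{-2}=\int_{\epsilon_i}^\infty\frac2{\epsilon^3}\mathcal P(|x_i'\beta|\le\epsilon)\,d\epsilon\le\frac2{\epsilon_i\tau\sqrt{hd_i}} .$$

Using $\theta_i\ge\rho/\sqrt n$ we obtain

$$E\|\delta\|^2\le\sum_i\frac{2u_i^2}{h^{3/2}\theta_i\tau}\le\frac{512n^2}{q\rho^2}.$$

Moreover $EQ(\mu)=\tau^2|U|\le\rho^2$. Hence there is a value of $\mu$ for which $\|\delta\|^2\le1024n^2/(q\rho^2)$ and $Q(\mu)\le2\rho^2$. Fix it.

It remains to bound the norms. Since $|\beta_l|-\beta_l\le z_l^2/128$, the Schwarz inequality gives $G(z)-G(0)\le4\rho\sqrt{Q(z)}+Q(z)/8$. From $\Phi(z)\ge\Phi(0)$ we get

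$$\frac12Q(z)-\sqrt2\rho\sqrt{Q(z)}\le4\rho\sqrt{Q(z)}+\frac18Q(z).$$

Thus $\|z\|\le\sqrt{Q(z)}\le15\rho$, and both norms are at most $64\sqrt{2q}+15\rho+2\le108\rho$. □

**Theorem 2** *For every $n\times P$ matrix with $|x_{ij}|\le M$, every selector has risk at least $1/2-C\sqrt{n/N}$.*

*Proof.* Take $\alpha=0$. After rescaling we may assume that $b=1$. We may also assume that $R\le k\kappa$, since larger values do not change $N$, and that $n/N$ is smaller than a suitable absolute constant. It suffices to find two elements of $\mathcal B(k,1,R)$ with different supports and $KL\le Cn/N$.

*Case $M\ge k^{-1/2}$.* By (2), $N\le C\min\{k^2,\sqrt kR\}\le CR^2$. Adding rows, we may assume that $n\ge16$. Since $n/N$ is small, $k$ is then large. Theorem 1 applies with

$$q=\min\{n,\lfloor k/108^2\rfloor\},\qquad\rho=R/108 .$$

It gives a pair in $\mathcal B(k,1,R)$ with

$$\|\delta\|\le C\max\Big\{\frac{\sqrt n}R,\frac n{\sqrt kR}\Big\}\le C\sqrt{n/N}\le\frac12 .$$

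In (3) we then have $|t_i|\ge|x_i'\beta|/2$. The inequality $\sigma^2(t)\le t^{-2}$ yields $KL\le2\|\delta\|^2$.

*Case $M<k^{-1/2}$.* Now $N\le CM^{-2}\min\{k,1+MR\}$. If $MR\le4$, the pair $0,e_1$ has $KL\le nM^2/8\le Cn/N$.

If $MR>4$, then $R>4\sqrt k$. Draw $j$ uniformly from $\{1,\dots,k\}$. Draw $\beta_l$, for $l\le k$ and $l\ne j$, independently and uniformly from $[R/(2\sqrt k),R/\sqrt k]$, and set the other coordinates to zero. Both $\beta$ and $\tilde\beta=\beta+e_j$ belong to $\mathcal B(k,1,R)$. Since $M<1$, (3) gives $KL\le\frac e2\sum_ix_{ij}^2\sigma^2(x_i'\beta)$.

Let $r_i^2=\sum_{l\le k}x_{il}^2\le kM^2$, and discard the rows with $r_i=0$. At most one $j\le k$ has $x_{ij}^2>r_i^2/2$. For any other $j$, (F1) gives $E[\sigma^2(x_i'\beta)\mid j]\le4\sqrt k/(Rr_i)$. Therefore

$$E\,KL\le\frac{en}2\Big(\frac{M^2}{4k}+\frac{4M}R\Big)\le Cn/N,$$

and some realization is as required. □

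We turn to the upper bound. Multiplying a matrix with entries in $[-1,1]$ by $1/(b\kappa)\le M$ gives an admissible design, and it has the same effect as dividing $\beta$ by $b\kappa$. It is therefore enough to construct matrices with entries in $[-1,1]$ for the class $\mathcal B(k,1/\kappa,\eta)$, where $\kappa\ge\sqrt k$.

We write $s_0=s(\beta)$ and $L=\max\{\log(P\kappa),L_0\}$. Here $L_0$ is a large absolute constant which is fixed after all the other constants.

**Theorem 3** *Let $\kappa\ge\sqrt k$. There are a matrix with entries in $\{0,\pm1\}$ and at most $Ck\kappa^2L^2$ rows, and a selector whose risk over $\mathcal B(k,1/\kappa,\infty)$ is at most $1/P$.*

*Proof.* The matrix consists of a screening block and a selection block.

*Screening.* Take the sets from (F3). For each $i\le m_0$ make $C\kappa^2L$ paired observations at the indicator vector of $\{j:i\in\Gamma_j\}$. Let $F$ be the set of those $i$ for which the average exceeds $1/(8\kappa)$ in absolute value. By Hoeffding's inequality, with probability at least $1-e^{-2L}$ the set $F$ is contained in $\Gamma(s_0)$ and contains every $i$ that belongs to exactly one $\Gamma_j$, $j\in s_0$. We work on this event.

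Start from $U=\emptyset$. As long as some $j\notin U$ has at least $w/2$ elements of $\Gamma_j$ in $F\cup\Gamma(U)$, add it to $U$. We claim that at the end $s_0\subseteq U$ and $|U|\le2k$.

Suppose that $V=s_0\setminus U$ is nonempty. At least $2|\Gamma(V)|-w|V|\ge\frac35w|V|$ elements belong to exactly one $\Gamma_j$, $j\in V$. Each of them lies in $\Gamma(s_0\cap U)$ or in $F$. So some $j\in V$ could still be added, a contradiction.

Suppose next that $k$ indices outside $s_0$ were added, and let $V$ consist of the first $k$ of them. Then $|\Gamma(s_0\cup V)|\le w|s_0|+wk/2<\frac45w(|s_0|+k)$, contrary to (F3). This proves the claim.

*Selection.* Say that a zero-one vector *isolates* $j$ in $V$ if its support meets $V$ exactly in $j$. Draw $m_1=\lceil Ck\kappa^2L\rceil$ vectors with independent Bernoulli$(1/(2k))$ entries. For $j\in V$ and $|V|\le2k$, each vector isolates $j$ with probability at least $1/(2ek)$. By Chernoff's bound, fewer than $m_1/(4ek)$ vectors do so with probability at most $\exp(-m_1/(16ek))$.

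There are at most $e^{3kL}$ pairs $(V,j)$, and $\kappa^2\ge k$. Hence some realization has at least $m_1/(4ek)$ isolating vectors for every pair. Fix it and make one paired observation at each vector.

For $j\in U$ average the observations at the vectors which isolate $j$ in $U$. Their common mean is $\phi(\beta_j)$, which is either zero or at least $1/(4\kappa)$ in absolute value. Retain $j$ if the average exceeds $1/(8\kappa)$ in absolute value. These observations are independent of $U$, so by Hoeffding's inequality all decisions are correct with probability at least $1-e^{-2L}$. □

For $\eta<k$ we convert the binary responses into a linear model with negligible bias. The next lemma shows that sums of responses over a fine grid are almost exactly linear.

**Lemma 4** *Let $0<\Delta\le1$, let $J$ be a positive integer and let $|y|\le J/2$. Then*

$$\Big|\sum_{|r|\le J}\phi(\Delta(y-r))-2y\Big|\le CJ\big(e^{-1/\Delta}+e^{-\Delta J/2}\big),\qquad\sum_{|r|\le J}\phi'(\Delta(y-r))\le\frac C\Delta .$$

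*Proof.* The Fourier transform of $\phi'(t)=\sigma^2(t+\alpha)+\sigma^2(t-\alpha)$ is $2\cos(\alpha u)\,\pi u/\sinh(\pi u)$. By the Poisson summation formula,

$$\Delta\sum_{r\in\mathbb Z}\phi'(\Delta(y-r))=2+O(e^{-1/\Delta})$$

uniformly in $y$. This gives the second bound. Since $\phi'(t)\le Ce^{-|t|}$, the terms with $|r|>J$ contribute $O(e^{-\Delta J/2})$ when $|y|\le J/2$. The first sum in the lemma vanishes at $y=0$, so integration in $y$ gives the first bound. □

**Theorem 4** *Let $\kappa\ge\sqrt k$ and $1\le\eta\le k$. There are a matrix with entries in $[-1,1]$ and at most $C\eta\kappa^2L^4$ rows, and a selector whose risk over $\mathcal B(k,1/\kappa,\eta)$ is at most $1/P$.*

*Proof.* The matrix contains all rows described in Steps 2–4. The data determine only which of them are used. Below, $A\ge1$ is an absolute constant chosen in Step 5, and the constants $c,C$ in Steps 1–5 do not depend on it.

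*Step 1: base vectors.* Let $K=400$. There are a perfect square $m$ with $kL\le m\le CkL$ and vectors $g_1,\dots,g_m\in[-1,1]^P$ such that

$$\#\{i:\ \|u\|/K\le|g_i'u|\le K\|u\|\}\ge0.99m\quad\text{whenever }|s(u)|\le2k.\tag{7}$$

Indeed, draw the $g_i$ uniformly. For fixed $u$ and $i$, the two inequalities hold with probability at least $0.995$, by (F1) and Chebyshev's inequality. The sets involved are Boolean combinations of four halfspaces with $2k$-sparse normals. Their shatter coefficient is at most $(P^{2k}(m+1)^{2k+1})^4\le e^{32kL}$, since $m+1\le e^{2L}$. The Vapnik–Chervonenkis inequality [22, Theorem 12.5] now gives (7) with positive probability. Put $z_i=g_i'\beta$.

*Step 2: pilot block.* Choose absolute constants $\epsilon_0>0$ and $K_1\in\mathbb N$ such that, for all $|\alpha|\le1$,

$$\phi\Big(\frac1{2K}\Big)\ge3\epsilon_0,\quad\phi(K)\le1-3\epsilon_0,\quad\phi\Big(\frac1{K_1}\Big)<\epsilon_0,\quad\phi(K_1)>1-\epsilon_0 .$$

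Let $\lambda_0=100K_1L$ and let $\lambda$ run through $\lambda_0,2\lambda_0,4\lambda_0,\dots$, up to the first value not smaller than $\eta$. Make $CL$ paired observations at each $g_i/\lambda$. This takes at most $CkL^3$ rows. With probability at least $1-e^{-3L}$ all the averages $\hat\phi_{i\lambda}$ are within $\epsilon_0$ of $\phi(z_i/\lambda)$. From now on we condition on pilot data with this property.

Let $I_\lambda$ be the set of $i$ with $|\hat\phi_{i\lambda}|\le1-2\epsilon_0$ and, if $\lambda>\lambda_0$, also $|\hat\phi_{i\lambda}|\ge2\epsilon_0$. By (7), the smallest $\lambda\ge\|\beta\|$ has $|I_\lambda|\ge0.99m$. Choose any $\lambda$ with $|I_\lambda|\ge0.99m$. Then $|z_i|\le K_1\lambda$ on $I_\lambda$. If $\lambda>\lambda_0$, then in addition $\lambda\le2\eta$, $|z_i|\ge\lambda/K_1$ on $I_\lambda$, and the signs of these $z_i$ are known.

In Steps 3 and 4 we obtain a set $H$ with $|H|\ge0.98m$, determined by the pilot data, and a statistic $\hat z\in\mathbb R^H$. Conditionally on a further event of probability at least $1-e^{-3L}$, it will satisfy

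$$\hat z=\gamma z_H+\varepsilon+\varepsilon^*,\qquad\gamma\ge1/K_1,\qquad\|\varepsilon^*\|\le1/\kappa,\tag{8}$$

where $\gamma$ is nonrandom and $\varepsilon$ is $\tau^2$-subgaussian with $\tau^2\le Ck/(A\kappa^2)$.

*Step 3: the case $\lambda=\lambda_0$.* Put $H=I_\lambda$. Repeat each of the rows $\pm g_i/\lambda_0$ exactly $J_0=\lceil A\kappa^2L^3/k\rceil$ times. This takes at most $CA\kappa^2L^4$ rows. For $i\in H$ the logits $t=\alpha\pm z_i/\lambda_0$ are bounded by $K_1+1$.

If $S$ is the number of successes at such a row, estimate $t$ by $\hat t=\mathcal H(S)-\mathcal H(J_0-S)$, where $\mathcal H(r)=\int_0^1(1-y^r)/(1-y)\,dy$ is the harmonic number. The binomial generating function gives

$$E\hat t=\int_{1-p(t)}^{p(t)}\frac{1-(1-u)^{J_0}}u\,du=t+O(e^{-cJ_0}).$$

By Hoeffding's inequality and $\mathcal H(r)=\log r+\text{const}+O(1/r)$, we have $|\hat t-t|\le C\sqrt{L/J_0}$ with probability at least $1-e^{-20L}$.

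Let $\hat z_i$ be $\lambda_0/2$ times the difference of the two estimates, and condition on all these events. The errors $\hat z_i-z_i$ remain independent and are bounded by $CL^{3/2}/\sqrt{J_0}$. Their conditional means are at most $e^{-15L}$ in absolute value, because the errors never exceed $e^L$. Hoeffding's lemma gives (8) with $\gamma=1$.

*Step 4: the case $\lambda>\lambda_0$.* We estimate the ratios $z_i/z_l$ along the edges of an expander and then assemble them.

Take $W$ from (F4). Start with the complement $B$ of $I_\lambda$ and, as long as possible, add to $B$ an index $i\notin B$ with $\sum_{l\in B}W_{il}>1/2$. Each addition increases $\mathbf 1_B'W\mathbf 1_B$ by at least 1, so at all times

$$|B|-0.01m\le\mathbf 1_B'W\mathbf 1_B\le|B|^2/m+|B|/10 .$$

This excludes $0.02m<|B|\le0.03m$, so the process stops with $|B|\le0.02m$. Let $H$ be the complement of $B$.

Restrict $W$ to $H$ and add to its diagonal numbers from $[0,1/2]$ so as to obtain a symmetric stochastic matrix $\bar W$. For $u\in\mathbb R^H$ orthogonal to $\mathbf 1$ we have $|u'\bar Wu|\le0.6\|u\|^2$. Hence

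$$\|\bar W^t-\mathbf 1\mathbf 1'/|H|\,\|\le0.6^t.\tag{9}$$

Put $T=\lceil40L\rceil$, $J_1=\lceil A\eta\kappa^2L^2/k\rceil$ and $J=2K_1^2J_1$. For every $t\le T$ and every ordered pair $i\ne l$ with $W_{il}>0$, make one paired observation at each of the vectors

$$\frac{J_1g_i-rg_l}{J_1+J},\qquad r=-J,\dots,J .$$

This takes at most $CA\eta\kappa^2L^4$ rows. For $i,l\in H$ let $S^t_{il}$ be the sum of these observations, and define $\zeta^t_{il}$ and $\xi^t_{il}$ by

$$\zeta^t_{il}=\frac{\operatorname{sign}(z_l)S^t_{il}}{2J_1}=\frac{z_i}{z_l}(1+\xi^t_{il}).$$

Put also $\zeta^t_{ii}=1$ and $\xi^t_{ii}=0$.

Apply Lemma 4 with $y=J_1z_i/z_l$ and $\Delta=|z_l|/(J_1+J)$. We have $|y|\le J/2$, $L^2\le1/\Delta\le CJ_1/\lambda$ and $\Delta J/2\ge25L$. Therefore $|E\xi^t_{il}|\le Ce^{-25L}$ and $\operatorname{Var}S^t_{il}\le C/\Delta$. By Bernstein's inequality, with probability at least $1-e^{-20L}$,

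$$|\xi^t_{il}|\le\epsilon:=C\sqrt{L/(J_1\lambda)}\le C/L .$$

Condition on all these events, of which there are at most $e^{4L}$. The $\xi^t_{il}$ remain independent. They never exceed $C$ in absolute value, so their conditional means are at most $e^{-15L}$ in absolute value.

Define recursively

$$\hat z_i^0=\lambda\operatorname{sign}(z_i),\qquad\hat z_i^t=\sum_{l\in H}\bar W_{il}\,\zeta^t_{il}\,\hat z_l^{t-1},\qquad\hat z=\hat z^T .$$

The ratios $y_i^t=\hat z_i^t/z_i$ satisfy $y^t=\bar Wy^{t-1}+\nu^t$, where $\nu_i^t=\sum_l\bar W_{il}\xi^t_{il}y_l^{t-1}$. In particular $\max_i|y_i^t|\le K_1(1+\epsilon)^T\le C$, and

$$\hat z=\operatorname{diag}(z_H)\Big(\bar W^Ty^0+\sum_{t=1}^T\bar W^{T-t}\nu^t\Big).$$

Let $\gamma\ge1/K_1$ be the mean of the coordinates of $y^0$. Let $\bar\nu^t$ be the conditional mean of $\nu^t$ given the earlier rounds, and put

$$\varepsilon=\operatorname{diag}(z_H)\sum_t\bar W^{T-t}(\nu^t-\bar\nu^t).$$

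Given the earlier rounds, the coordinates of $\nu^t$ are independent and bounded by $C\epsilon$. Since $\|\bar W\|\le1$, Hoeffding's lemma applied round by round shows that $\varepsilon$ is subgaussian with

$$\tau^2\le CT\epsilon^2\lambda^2\le CL^2\lambda/J_1\le Ck/(A\kappa^2).$$

By (9), the remainder satisfies $\|\varepsilon^*\|\le C\lambda\sqrt m\,(0.6^T+Te^{-15L})\le1/\kappa$. This proves (8).

*Step 5: GIC.* Let $\Pi_s$ be the orthogonal projection of $\mathbb R^H$ onto $\{(g_i'u)_{i\in H}:u\in\mathbb R^s\}$. The selector minimizes, over $|s|\le k$,

$$GIC(s)=\|(I-\Pi_s)\hat z\|^2+a_n|s|,\qquad a_n=\frac m{5K^2K_1^2\kappa^2}.$$

Let $\mu=\gamma z_H$ and $f=\varepsilon+\varepsilon^*$. By (7) and $|H|\ge0.98m$,

$$\|(I-\Pi_s)\mu\|^2\ge\frac{0.97m\gamma^2}{K^2\kappa^2}|s_0\setminus s|\ge4a_n|s_0\setminus s| .$$

For $s\ne s_0$ let $r=|s\setminus s_0|+|s_0\setminus s|$. Let $\Pi_s^*$ project onto the space spanned by $(I-\Pi_s)\mu$ and the range of $\Pi_{s\cup s_0}-\Pi_{s_0}$. Its rank is at most $r$. Expanding the squares, we obtain

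$$\begin{aligned}GIC(s)-GIC(s_0)&\ge\|(I-\Pi_s)\mu\|^2+2f'(I-\Pi_s)\mu-\|(\Pi_{s\cup s_0}-\Pi_{s_0})f\|^2+a_n(|s|-|s_0|)\\&\ge\tfrac12\|(I-\Pi_s)\mu\|^2-3\|\Pi_s^*f\|^2+a_n(|s|-|s_0|)\\&\ge a_nr-6\|\Pi_s^*\varepsilon\|^2-6/\kappa^2 .\end{aligned}$$

At most $P^r$ models have a given $r$. By (F2) with $t=4rL$, with probability at least $1-2e^{-3L}$ we have $\|\Pi_s^*\varepsilon\|^2\le13\tau^2rL$ for all $s\ne s_0$. Now $a_n\ge ckL/\kappa^2$ and $\tau^2L\le CkL/(A\kappa^2)$. So all the differences are positive if $A$ and $L_0$ are large enough. The total probability of error is at most $4e^{-3L}\le1/P$. □

**Corollary 1** *Let $k\ge2$, $P\ge k^2$, $b>0$, $b\sqrt k\le R\le\infty$ and $0<M\le\infty$. Then (1) holds. Along any sequence of such parameters, the risk of every selector on every admissible design is at least $1/2-o(1)$ if $n=o(N)$. If $n\ge CN\log^4(P\kappa)$ and $P\to\infty$, then some admissible designs and selectors have risk tending to zero.*

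*Proof.* Apply Theorem 2, together with Theorem 3 if $\eta\ge k$ and Theorem 4 if $\eta<k$. □

## 4 Discussion of the assumptions

*The norm of the coefficients.* Corollary 2 of [1] assumes $C_1k\beta_{min}^2>1$, where the sparse eigenvalue bound $C_1$ is at most $M^2$. With $b=\beta_{min}$, this is the first case of (2). In this case, up to logarithms, the best design needs $k^2$ observations exactly when $R/b$ is of order at least $k^{3/2}$. It needs only $k$ observations exactly when $R/b$ is of order $\sqrt k$. A factor exponential in $R$ is never needed for the best design.

Theorem 2 also limits what any assumption on the design can achieve. If $P\ge k^2$ and $n=o(k^2)$, then no condition on $X$, whether of Riesz, isometry or coherence type, can yield uniform selection consistency from sparsity and a lower bound on the nonzero coefficients alone.

*The size of the entries.* After rescaling, the matrices of Theorems 3 and 4 have entries bounded by $1/(b\kappa)\le1/(b\sqrt k)$. Allowing larger entries therefore reduces $n^*$ by at most a logarithmic factor.

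*Fixed and random designs.* The proof of Theorem 3 needs $\kappa\ge\sqrt k$, rather than $\kappa\ge1$, only in the union bound over the pairs $(V,j)$. If the selection block is drawn at random and the error probability is averaged over it, then only the pairs $(U,j)$ matter. For $Mb\ge1$ and $R=\infty$, of order $k\log^2P$ observations then suffice, whereas every fixed design needs $ck^2$. A guarantee for a random design at each fixed $\beta$ may thus fail to hold uniformly in $\beta$ for every single realization of that design.

*The role of the noise.* Theorem 2 uses only the Euclidean bound in Theorem 1. The other bound shows, with the same $q$ and $\rho$, that $X\beta$ and $X\tilde\beta$ have the same signs whenever $n\le c\min\{k^2,kR/b\}$ (cf. [9] for Gaussian matrices). For $R=b\sqrt k$ and $M=\infty$, noiseless signs thus require of order at least $k^{3/2}$ observations, while $Ck\log^4P$ logistic responses suffice. The noise is what makes the sums in Lemma 4 linear.

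*Limitations.* The designs and selectors use $k,b,R$ and $M$, and the constants are far too large for practical use. The criterion in Theorem 4 requires an exhaustive search, and it is applied to the linearized responses $\hat z$. We do not prove that GIC based on the logistic likelihood itself attains the rate $N$. The exact logarithmic factor, the range $P<k^2$ and the case of an unbounded intercept are not settled here.

## References

1. Szymanowski, H., Mielniczuk, J.: Selection consistency of GIC for small-n-large-p sparse logistic regression model
2. Chen, J., Chen, Z.: Extended BIC for small-n-large-p sparse GLM. Statistica Sinica **22** (2012) 555–574
3. Mielniczuk, J., Szymanowski, H.: Selection consistency of generalized information criterion for sparse logistic model. In: Stochastic Models, Statistics and Their Applications. Springer (2015) 111–119
4. Li, Y.H., Scarlett, J., Ravikumar, P., Cevher, V.: Sparsistency of $\ell_1$-regularized M-estimators. arXiv:1410.7605 (2014)
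5. Lee, J., Chae, M., Martin, R.: Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359 (2024)
6. Hsu, D., Mazumdar, A.: On the sample complexity of parameter estimation in logistic regression with normal design. In: Conference on Learning Theory (2024)
7. Mazumdar, A., Sangwan, N.: Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008 (2025)
8. Acharya, J., Bhattacharyya, A., Kamath, P.: Improved bounds for universal one-bit compressive sensing. arXiv:1705.00763 (2017)
9. Bansal, S., Bhattacharyya, A., Chaturvedi, A., Scarlett, J.: Universal 1-bit compressive sensing for bounded dynamic range signals. arXiv:2202.10611 (2022)
10. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences **65** (2002) 612–625
11. Barthe, F.: On a reverse form of the Brascamp–Lieb inequality. Inventiones Mathematicae **134** (1998) 335–361
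12. Bang, T.: A solution of the "plank problem". Proceedings of the American Mathematical Society **2** (1951) 990–993
13. Martínez, Á.D., Ortega-Moreno, O.: Polarization problems and Coxeter systems. arXiv:2605.28744 (2026)
14. Galicer, D., Ortega-Moreno, O., Pinasco, D.: Strong polarization and entropy. arXiv:2606.02567 (2026)
15. Viderman, M.: Linear-time decoding of regular expander codes. ACM Transactions on Computation Theory **5**(3) (2013)
16. Miller, R.G.: Nonparametric estimators of the mean tolerance in bioassay. Biometrika **60** (1973) 535–542
17. Upfal, E.: Tolerating a linear number of faults in networks of bounded degree. Information and Computation **115** (1994) 312–320
18. Ball, K.: Cube slicing in $\mathbb R^n$. Proceedings of the American Mathematical Society **97** (1986) 465–473
19. Hsu, D., Kakade, S.M., Zhang, T.: A tail inequality for quadratic forms of subgaussian random vectors. Electronic Communications in Probability **17**(52) (2012) 1–6
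20. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013)
21. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bulletin of the American Mathematical Society **43** (2006) 439–561
22. Devroye, L., Györfi, L., Lugosi, G.: A Probabilistic Theory of Pattern Recognition. Springer (1996)
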